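# The price of a non-quadratic loss in structure learning via unstructured kernel M-regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structure of a target function can be learned by fitting one kernel M-regression and thresholding the norms of its gradient functions. For the squared loss, this is known to succeed long before the fit predicts well. This paper shows that the squared loss is the only convex regression loss of at most quadratic growth with this property. We consider $p$ independent Gaussian covariates, the Gaussian kernel with the median bandwidth, and polynomial targets of degree $d$ in which every informative variable has a linear effect. Under the squared loss, $n\gg\log p$ observations suffice for every $d$. Under any other loss, including the check, Huber and $\epsilon$-insensitive losses, the worst-case sample size has exact order $p^d$. The lower bound uses one fixed additive model with nearly homoscedastic noise, and it holds simultaneously for all regularization parameters and thresholds. A second example shows that no rotation-invariant importance score can succeed when $n=o(p)$.

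## 1 Introduction

Gradient functions give a model-free description of which variables enter a target function and which of them interact. Rosasco et al. (2013) penalize these functions in a reproducing kernel Hilbert space (RKHS). He et al. (2021) observe that it is enough to fit an ordinary kernel ridge regression and threshold its gradient norms afterwards. He et al. (2019) extend this two-step procedure to a large family of convex losses, and prove its consistency for sparse learning, interaction selection and model identification. Their bounds have the same form for all losses, and their only explicit dependence on the dimension is logarithmic. However, their constants depend on how well the RKHS represents the target, which changes with $p$. It is therefore unclear whether the losses are really interchangeable in high dimensions.

Recently, the squared loss has become much better understood. Kernel ridge regression with a standard rotation-invariant kernel needs about $p^d$ observations to predict a polynomial of degree $d$ (Ghorbani et al., 2021; see also Donhauser et al., 2021). Selection can be far cheaper. For covariates on the hypercube, Zhu et al. (2025) show that gradient norms detect variables with linear effects from $p^{1/2+\epsilon}$ observations, whatever the degree of the target, and that a modified score needs only $p^{\epsilon}$. Zhu et al. (2026) prove a similar separation between prediction and subspace recovery.

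Less is known for other losses. Wen et al. (2025) determine the training and test errors of random feature models at $n\asymp p^2$, and show that the usual Gaussian equivalence can fail there. The lower bounds for rotation-invariant algorithms of Ng (2004) and Ghosh et al. (2026) concern prediction. As the squared loss shows, such bounds do not imply that selection is hard.

This paper proves that, in the worst case, the separation between selection and prediction disappears for every non-quadratic regression loss. Its contributions are as follows.

(i) For each such loss and each $d$, we construct an additive model of degree $d$ in which a noninformative variable outranks informative ones whenever $n\le c_0p^d$. This happens for all regularization parameters at once, so no rule for tuning them or the threshold can help.

(ii) We show that $n\gg p^d$ suffices for all three structure learning tasks, so the order $p^d$ is exact. Under the squared loss, $n\gg\log p$ suffices for sparse learning of the same targets.

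(iii) When $n=o(p)$, we prove a failure for every rotation-invariant importance score. This covers all radial kernels and bandwidths.

Several ideas come from earlier work. Angrist et al. (2006) describe the omitted-variable bias of quantile regression at the population level. Hiding a direction by matching Gaussian moments, and the second-moment calculation for Theorem 4, follow Diakonikolas et al. (2017). Leaving out one predictor is a device of El Karoui et al. (2013), and we use the small-ball method of Mendelson (2015). The new step is a comparison of optimal values that never identifies the limit of the estimator. It therefore covers nonsmooth losses, near-interpolation and the critical scalings $n\asymp p^j$ together.

Section 2 fixes the setting, Section 3 constructs the examples, and Section 4 states the theorems. Section 5 discusses their scope. All proofs are given in the Supplementary Material at the end of the paper.

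## 2 Preambles and Methodology

### 2.1 Loss functions and models

Let $\mathbf x=(x^1,\dots,x^p)^T\sim N(0,I_p)$. A *model* is a conditional law of $y$ given $\mathbf x$ that involves finitely many coordinates and stays fixed as $p\to\infty$. We observe $n$ independent copies $(\mathbf x_i,y_i)$. Throughout, $n\to\infty$ and $n\le p^D$ for some fixed integer $D$. We abbreviate "with probability tending to one" by w.h.p.

The Gaussian $L^2$-norm is $\|\cdot\|_2$, and $H_0,H_1,\dots$ are the orthonormal Hermite polynomials. On $\mathbb R^n$ we use $\langle\mathbf a,\mathbf b\rangle_n=n^{-1}\sum_ia_ib_i$ and its norm $\|\cdot\|_n$. In these two expressions, a function stands for its vector of sample values.

**Assumption 1.** The loss is $L(y,t)=\rho(y-t)$, where $\rho$ is convex, $\rho(0)=0$, $0\le\rho(t)\le C(1+t^2)$, and $\rho(t)\to\infty$ as $|t|\to\infty$.

This covers the squared, check, Huber, $\epsilon$-insensitive and expectile losses. We write $\psi$ for the right derivative of $\rho$, and call $\rho$ *non-quadratic* if it is not a multiple of $t^2$. The target is $f^*(\mathbf x)=\arg\min_tE[\rho(y-t)\mid\mathbf x]$.

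**Assumption 2.** The target is smooth and square integrable. The conditional density of $\varepsilon=y-f^*(\mathbf x)$ given $\mathbf x$ lies between two fixed positive functions $q_-\le q_+$, with $\int(1+t^2)q_+(t)\,dt<\infty$.

The active set is $\mathcal A^*=\{l:\|\partial_lf^*\|_2>0\}$.

**Assumption 3.** For every $l\in\mathcal A^*$, we have $E[f^*(\mathbf x)x^l]\ne0$.

Assumption 3 describes a very favorable case for sparse learning. Every informative variable has a linear effect of fixed size, and none acts only through interactions.

### 2.2 Structure learning via gradient functions

Let $K(\mathbf x,\mathbf x')=\exp(-|\mathbf x-\mathbf x'|^2/2\sigma^2)$, with RKHS $\mathcal H_K$. The procedure of He et al. (2019) computes

$$\widehat f=\arg\min_{f\in\mathcal H_K}\ \frac1n\sum_{i=1}^n\rho\big(y_i-f(\mathbf x_i)\big)+\lambda\|f\|_K^2,$$

$$T_l=\|\partial_l\widehat f\|_n^2,\qquad\widehat{\mathcal A}=\{l:T_l>v_n\}.$$

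Interaction selection and model identification then partition $\widehat{\mathcal A}$ by thresholding $\|\partial_l\partial_k\widehat f\|_n^2$.

**Assumption 4.** The bandwidth, which may depend on the data, satisfies $|\sigma^2/(c_\sigma p)-1|\le p^{-1/3}$ w.h.p. for a constant $c_\sigma>0$.

The median of the pairwise distances, which He et al. (2019) use, satisfies Assumption 4 with $c_\sigma=2$.

## 3 The Proposed Construction

Informally, a misspecified M-regression behaves like a weighted least squares fit, with weights determined by the noise. Suppose that the target contains a term $H_d(z)$ that the kernel cannot yet fit, and that the weights contain the product $H_d(z)\tanh u$. The unfitted term then reappears as an effect of $u$. For the squared loss the weights are constant, so this cannot happen.

To defeat every $\lambda$ at once, we control the whole conditional law. Let $q(t)\propto(1+t^2)^{-3}$ be a Student density, and let $t_0$ solve $\int\psi(t-t_0)q(t)\,dt=0$. For $|m|\le1$, put

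$$h_m(z)=\delta H_d(z)+\delta^2(z+m).$$

**Proposition 1.** *Let $\rho$ be non-quadratic and satisfy Assumption 1, and let $d\ge1$. For all small $\delta>0$ there are probability densities $\pi_m(t\mid z)$, jointly continuous in $(m,t,z)$, with the following properties.*

*(a) $|\pi_m(t\mid z)/q(t-h_m(z))-1|\le C\delta\le1/2$, where $C$ depends only on $\rho$ and $d$.*

*(b) The minimizer of $r\mapsto\int\rho(t-r)\pi_m(t\mid z)\,dt$ is $t_0+h_m(z)$.*

*(c) For $z\sim N(0,1)$ and every $t$, we have $E\,\pi_m(t\mid z)=q(t)$ and $E[H_j(z)\pi_m(t\mid z)]=0$ for $1\le j<d$.*

Thus $m$ moves the target, but has no effect on the marginal law or on the first $d-1$ moments of $z$ given the response. From now on, fix such a $\delta$ and write $z=x^1$ and $u=x^2$.

**Example 3.1 (a noninformative variable that looks informative).** Fix an integer $s$. Given $\mathbf x$, draw $\zeta$ from $\pi_{-\tanh u}(\cdot\mid z)$ and set

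$$y^\circ=\zeta+\delta^2\tanh u,\qquad y=y^\circ+\frac1s\sum_{l=3}^{s+2}x^l.$$

By (b), the target is the partially linear function

$$f^*(\mathbf x)=t_0+\delta H_d(x^1)+\delta^2x^1+\frac1s\sum_{l=3}^{s+2}x^l,$$

so $2\notin\mathcal A^*$. By (c), $\zeta$ has density $q$ and is independent of $u$, and

$$E[H_j(z)\mid y^\circ,u]=0\qquad(1\le j<d).\tag{1}$$

**Example 3.2 (an informative variable that looks noninformative).** Take $d=2$ and draw $y$ from $\pi_{\tanh u}(\cdot\mid z)$. Then

$$f^*(\mathbf x)=t_0+\delta H_2(x^1)+\delta^2x^1+\delta^2\tanh x^2.$$

Here $2\in\mathcal A^*$, although $y$ is independent of $x^2$.

Both examples are additive and satisfy Assumptions 2 and 3. By (a), their noise density is within a factor $1\pm C\delta$ of a fixed density. The departure from homoscedasticity can thus be made arbitrarily small.

## 4 Statistical Properties

### 4.1 Sufficient sample sizes

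**Theorem 1 (Squared loss).** *Let $\rho(t)=t^2$, let Assumptions 2–4 hold, and fix $\lambda>0$. If $n/\log p\to\infty$, there are deterministic thresholds $v_n$ such that $P(\widehat{\mathcal A}=\mathcal A^*)\to1$.*

Theorem 1 is the benchmark, and it places no restriction on the degree of $f^*$. In this regime the procedure reduces to correlation screening (Fan and Lv, 2008).

**Theorem 2 (General loss).** *Let Assumptions 1, 2 and 4 hold, and let $f^*$ be a polynomial of degree at most $d$. If $\lambda p^d\to0$ and $n\lambda\to\infty$, then in probability*

$$\max_l\big|T_l-\|\partial_lf^*\|_2^2\big|+\max_{l,k}\big|\|\partial_l\partial_k\widehat f\|_n^2-\|\partial_l\partial_kf^*\|_2^2\big|\to0.$$

Such a $\lambda$ exists whenever $n/p^d\to\infty$. Sufficiently small constant thresholds then solve all three structure learning tasks. At this sample size the target itself can be estimated, so Theorem 1 might suggest that the condition is wasteful. The next result shows that it is necessary.

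### 4.2 A matching lower bound

**Theorem 3 (Main result).** *Let $\rho$ be non-quadratic, let Assumptions 1 and 4 hold, and let $d\ge1$. There are constants $c_0>0$ and $s_0$, depending only on $\rho,d,\delta,c_\sigma$, with the following property. In Example 3.1 with any fixed $s\ge s_0$, if $n\le c_0p^d$, then*

$$P\Big(\#\{l\in\mathcal A^*:T_l\ge T_2\}\le s_0\ \text{ for every }\lambda>0\Big)\to1.$$

*Since $|\mathcal A^*|=s+1$ and $2\notin\mathcal A^*$, it follows that*

$$P\big(\widehat{\mathcal A}=\mathcal A^*\ \text{ for some }\lambda>0\text{ and some }v_n\big)\to0.$$

Theorem 3 covers cross-validation, stability-based tuning, and even an oracle that chooses $(\lambda,v_n)$ knowing $\mathcal A^*$. Interaction selection and model identification fail as well, because they partition $\widehat{\mathcal A}$. For $d=1$, the theorem says that a linear conditional median can already require $n$ of order $p$.

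Together, Theorems 1–3 give a dichotomy for targets of degree $d$ under Assumptions 2 and 3. The squared loss needs only $n\gg\log p$, while every other loss needs order $p^d$ in the worst case.

**Remark.** Theorem 3 does not contradict He et al. (2019), who assume compact support and $f^*\in\mathcal H_K$. A polynomial target of degree $d$ is only approximated in $\mathcal H_K$, and the approximant in Section S4 has squared norm of order $p^d$. Our results show that this cost can be avoided for the squared loss and for no other. The obstacle lies in the unstructured fit: an $\ell_1$-constrained polynomial M-regression recovers the same structure from $n\gg(\log p)^{d+1}$ observations (Section S4).

### 4.3 A lower bound for all rotation-invariant scores

A *score* is a measurable real function $T(\mathbf e)$ of a unit vector $\mathbf e\in\mathbb R^p$ and the sample. Variable $l$ receives the value $T(\mathbf e_l)$ at the $l$-th coordinate vector. The score is *rotation invariant* if it is unchanged when one orthogonal matrix is applied to $\mathbf e$ and to all the $\mathbf x_i$. An example is $\|\mathbf e^T\nabla\widehat f\|_n^2$ for any differentiable radial kernel and any training loss, with bandwidth and $\lambda$ chosen by cross-validation.

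**Theorem 4.** *Let $\rho$ be non-quadratic and satisfy Assumption 1. In Example 3.2, if $n=o(p)$, then every rotation-invariant score satisfies*

$$P\Big(T(\mathbf e_2)>\max_{l\ge3}T(\mathbf e_l)\Big)\to0.$$

Hence no thresholding of such a score recovers $\mathcal A^*$. If the same function $f^*$ is a conditional mean, Theorem 1 recovers $\mathcal A^*$ with a rotation-invariant score from $n\gg\log p$ observations.

## 5 Discussion

The unstructured framework applies to many losses, but in high dimensions they have very different costs. Under the squared loss, the part of the target that the kernel cannot fit acts as extra noise. Under any other loss in Assumption 1, slight heteroscedasticity can turn that part into a false signal.

The results are worst-case statements for Gaussian covariates, and the constants have not been optimized. Classification losses are not covered. The order $p^d$ is proved for the Gaussian kernel with $\sigma^2\asymp p$. For other radial kernels and bandwidths, only the weaker bound of Theorem 4 is proved.

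## Supplementary Material

Below, $c$ and $C$ are positive constants that do not depend on $n$, $p$ or $\lambda$. The symbol $o(1)$ denotes a quantity tending to zero in probability, uniformly over the functions and values of $\lambda$ under consideration.

We use the symmetrization, contraction, bounded differences and Efron–Stein inequalities (Boucheron et al., 2013). We also use Gaussian hypercontractivity: $\|P\|_{L^r}\le(r-1)^{j/2}\|P\|_2$ for $r\ge2$ and polynomials $P$ of degree at most $j$.

Finally, we need Lemma 1 of Oliveira (2010). If $W_i$ are i.i.d. in a separable Hilbert space, $\|W_1\|\le M$ and $\|E\,W_1\otimes W_1\|\le1$, then

$$P\Big(\Big\|\frac1n\sum_iW_i\otimes W_i-E\,W_1\otimes W_1\Big\|\ge t\Big)\le(2n)^2\exp\Big(-\frac{nt^2}{16M^2+8M^2t}\Big).\tag{2}$$

Assumption 1 gives $|\psi(t)|\le C(1+|t|)$, and $\rho(t)\ge a_0(|t|-R_0)_+$ for some $a_0,R_0>0$.

### S1. Proof of Proposition 1

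In this proof the constants do not depend on $\delta$ or $m$. We use $|q'|+|q''|\le Cq$ and

$$c(1+h^2)^{-3}\le q(t-h)/q(t)\le C(1+h^2)^3.\tag{3}$$

*Step 1: two perturbations.* We find continuous functions $\gamma_1,\gamma_2$ with $\int\gamma_i=0$ and $|\gamma_i|\le Cq$, such that the functions $\Psi_i(h)=\int\psi(t-t_0-h)\gamma_i(t)\,dt$ are smooth and satisfy

$$\Psi_1(0)=1,\qquad\Psi_2(0)=0,\qquad\Psi_2'(0)=1.$$

Let $\varphi$ be the standard normal density and $\Phi(\mu)=\int\psi(t-t_0)\varphi(t-\mu)\,dt$. Then $\Phi'>0$, and $\Phi$ grows at most linearly. The choice $\gamma(t)=\partial_\mu\varphi(t-\mu)$ gives $\Psi(h)=\Phi'(\mu-h)$. It therefore suffices that the vectors $(\Phi'(\mu),-\Phi''(\mu))$ span $\mathbb R^2$.

If they do not, then $\Phi'(\mu)=\alpha e^{\beta\mu}$, and linear growth forces $\beta=0$. Gaussian convolution is injective and preserves affine functions, so $\psi$ is affine. Then $\rho$ is a multiple of $t^2$, which is excluded.

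*Step 2: matching the moments.* For $0\le j<d$, put

$$R_j(t)=q(t)1_{\{j=0\}}-E[H_j(z)q(t-h_m(z))].$$

Then $\int R_j=0$. Taylor's formula and (3) give

$$|q(t-h)-q(t)+hq'(t)|\le Ch^2(1+h^2)^3q(t).$$

Since $E[H_jh_m]=O(\delta^2)$ for $j<d$, we obtain $|R_j|\le C\delta^2q$.

Let $\chi(z)=(1-z^2)_+$. Choose functions $\phi_j$, each equal to $\chi$ times a polynomial, with $E[\phi_jH_k]=1_{\{j=k\}}$ for $j,k<d$. Adding $\sum_jR_j(t)\phi_j(z)$ to $q(t-h_m(z))$ achieves (c). It changes the first-order condition for (b) by

$$e(z)=\sum_{j<d}\phi_j(z)\int\psi(t-t_0-h_m(z))R_j(t)\,dt.$$

This function is $O(\delta^2)$ and vanishes outside $[-1,1]$.

*Step 3: restoring the target.* On $[-1,1]$, put $\omega=\Psi_2(h_m)/(\delta\Psi_1(h_m))=H_d+O(\delta)$. The $2d$ polynomials $H_j$ and $H_dH_j$, $j<d$, have distinct degrees. Hence, for small $\delta$, the Gram matrix of the functions $H_j$ and $\omega H_j$ under the weight $\chi\varphi$ has a uniformly bounded inverse.

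Solving this linear system gives a function $A_2=O(\delta)$, equal to $\chi$ times a combination of these functions, such that

$$E[A_2H_j]=0,\qquad E[\omega A_2H_j]=-\delta^{-1}E[eH_j/\Psi_1(h_m)]\qquad(j<d).$$

Set $A_1=-e/\Psi_1(h_m)-\delta\omega A_2$, and extend both functions by zero outside $[-1,1]$. Then $A_1=O(\delta^2)$ and $E[A_1H_j]=0$ for $j<d$. Define

$$\pi_m(t\mid z)=q(t-h_m(z))+\sum_{j<d}R_j(t)\phi_j(z)+\gamma_1(t)A_1(z)+\gamma_2(t)A_2(z).$$

The added terms integrate to zero in $t$, vanish for $|z|>1$, and are bounded by $C\delta q(t)$. Thus $\pi_m$ is a density and (a) holds. Property (c) and continuity hold by construction. Finally,

$$\int\psi(t-t_0-h_m(z))\pi_m(t\mid z)\,dt=e+\Psi_1(h_m)A_1+\Psi_2(h_m)A_2=0.$$

The risk is strictly convex because $\pi_m>0$ and $\rho$ is not affine. This proves (b). ∎

### S2. Two lemmas on the kernel

Since $n\le p^D$, w.h.p. for all $i\ne j$ and all $l$,

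$$\big||\mathbf x_i|^2-p\big|\le p^{2/3},\qquad|\mathbf x_i^T\mathbf x_j|\le p^{2/3},\qquad|x_i^l|\le\log p.\tag{4}$$

We work on this event and on that of Assumption 4. With $\kappa=e^{-1/c_\sigma}$, we then have $K(\mathbf x_i,\mathbf x_j)=\kappa+O(p^{-1/3})$ for $i\ne j$.

**Lemma 1.** *Let $f=n^{-1}\sum_ia_iK(\mathbf x_i,\cdot)$ with $\|\mathbf a\|_n\le C$. Consider any set of indices $l$ on which $\|x^l\|_n\to1$ and $\langle x^l,1\rangle_n\to0$ uniformly. Then, uniformly on that set,*

$$\sigma^4\kappa^{-2}\|\partial_lf\|_n^2=\langle\mathbf a,x^l\rangle_n^2+\langle\mathbf a,1\rangle_n^2+o(1).$$

*Proof.* We have $\sigma^2\partial_lf(\mathbf x_j)=n^{-1}\sum_ia_i(x_i^l-x_j^l)K(\mathbf x_i,\mathbf x_j)$, and the term $i=j$ vanishes. Hence

$$\sigma^2\kappa^{-1}\partial_lf(\mathbf x_j)=\langle\mathbf a,x^l\rangle_n-x_j^l\langle\mathbf a,1\rangle_n+O(p^{-1/3})(\|x^l\|_n+|x_j^l|).$$

Square this identity and average over $j$. ∎

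For $k\in\mathbb N_0^p$, let $H_k(\mathbf x)=\prod_lH_{k_l}(x^l)$. Mehler's formula states that, for $0<\vartheta<1$,

$$\sum_k\vartheta^{|k|}H_k(\mathbf x)H_k(\mathbf x')=(1-\vartheta^2)^{-p/2}\exp\Big(\frac{2\vartheta\,\mathbf x^T\mathbf x'-\vartheta^2(|\mathbf x|^2+|\mathbf x'|^2)}{2(1-\vartheta^2)}\Big).\tag{5}$$

Choose $\vartheta$ with $\vartheta/(1-\vartheta^2)=\sigma^{-2}$. Then $K(\mathbf x,\mathbf x')$ equals (5) times $\kappa\,w(\mathbf x)w(\mathbf x')$, where

$$w(\mathbf x)=\kappa^{-1/2}(1-\vartheta^2)^{p/4}\exp\Big(-\frac{\vartheta|\mathbf x|^2}{2(1+\vartheta)}\Big).$$

At the sample points, $w=1+O(p^{-1/3})$, and its first and second partial derivatives are $O(p^{-1}\log p)$. The space $\mathcal H_K$ consists of the functions $wF$, $F=\sum_kF_kH_k$, for which $\|wF\|_K^2=\kappa^{-1}\sum_kF_k^2\vartheta^{-|k|}$ is finite.

The deterministic number $\theta=\{c_\sigma p(1-p^{-1/3})\}^{-1}$ satisfies $1\le\theta/\vartheta\le1+O(p^{-1/3})$. Let $\mathcal M$ be the RKHS with $\|F\|_{\mathcal M}^2=\kappa^{-1}\sum_kF_k^2\theta^{-|k|}$. Then $\|F\|_{\mathcal M}\le\|wF\|_K$.

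We decompose $F=F^0+F^z+F^u$. The three parts collect the terms with $k_1=k_2=0$, with $k_1\ge1$, and with $k_1=0<k_2$, respectively.

For a set $I$ of multi-indices and $|\nu|\le2$, let $\xi_{\mathbf x}\in\mathcal M$ represent the functional $F\mapsto\sum_{k\in I}F_k\partial^\nu H_k(\mathbf x)$. Then $\|\xi_{\mathbf x}\|_{\mathcal M}^2=\kappa\sum_{k\in I}\theta^{|k|}(\partial^\nu H_k(\mathbf x))^2$. For fixed $r\ge1$ and large $p$, hypercontractivity gives

$$\big(E\|\xi_{\mathbf x}\|_{\mathcal M}^{2r}\big)^{1/r}\le\sum_{k\in I,\,k\ge\nu}(2r\theta)^{|k|}\frac{k!}{(k-\nu)!}\le\begin{cases}C_r&\text{always},\\ C_rp^{-1}&\text{if }\nu\ne0,\\ C_{r,j}\,p^{-j}&\text{if }\nu=0,\ I\subset\{k_l\ge j\}.\end{cases}\tag{6}$$

The last step factorizes the sum over coordinates and uses $\theta=O(1/p)$.

Given a constant $C_1$, call $F$ *moderate* if $\|F\|_{\mathcal M}^2\le C_1n$ and $\langle|F|,1\rangle_n\le C_1$.

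**Lemma 2.** *W.h.p., the following hold uniformly over moderate $F$.*

*(a) $\sum_k|k|^2F_k^2\le D^2\|F\|_2^2+o(1)$ and $E\min(|F|,1)\ge c\min(\|F\|_2,1)-o(1)$. Moreover, $\|F\|_2\le C$.*

*(b) If $G$ is $F^u$ or any first or second partial derivative of $F$, then $\big|\|G\|_n^2-\|G\|_2^2\big|\le\frac12\|G\|_2^2+o(1)$.*

*(c) $\max_{|\nu|\le2}\|\partial^\nu(wF)-\partial^\nu F\|_n=o(1)$.*

*(d) There is $f\in\mathcal H_K$ with $\|f-F\|_n=o(1)$ and $\|f\|_K\le(1+o(1))\|F\|_{\mathcal M}$.*

*Proof.* (a) The norm bound alone gives $\sum_{|k|>D}|k|^2F_k^2\le Cn\theta^{D+1}=o(1)$, which proves the first claim. The second follows by applying hypercontractivity and the Paley–Zygmund inequality to the part of degree at most $D$.

For the third, consider the ball $\|F\|_{\mathcal M}^2\le\eta n$. By symmetrization, contraction, (6) and bounded differences, the sample and population means of $\min(|F|,1)$ differ on this ball by at most $C\sqrt\eta+o(1)$. For a small fixed $\eta$, every $F$ in the ball with $\|F\|_2=1$ therefore has $\langle|F|,1\rangle_n\ge c/2$. By homogeneity, all $F\in\mathcal M$ satisfy

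$$\|F\|_2\le C\big(\langle|F|,1\rangle_n+n^{-1/2}\|F\|_{\mathcal M}\big).$$

(b) Let $\xi_{\mathbf x}$ represent $F\mapsto G(\mathbf x)$, and set $B=1/p$. We also allow $G=F$, with $B=1$. Put $\Sigma=E\,\xi_{\mathbf x}\otimes\xi_{\mathbf x}$ and $\eta=Bp^{1/2}/n$.

Replace $\xi_{\mathbf x}$ by zero when $\|\xi_{\mathbf x}\|_{\mathcal M}^2>Bp^{1/4}$. By (6) with large $r$, w.h.p. this affects no sample point for any of the $O(p^2)$ choices of $G$. It changes the second moment operator by at most $\eta/2$ in norm.

Apply (2) to the truncated vectors $(\Sigma+\eta)^{-1/2}\xi_{\mathbf x_i}$, with $M^2=np^{-1/4}$ and $t=1/2$. The failure probability is at most $4n^2\exp(-p^{1/4}/80)$. A union bound gives, for all $F\in\mathcal M$ and all choices of $G$,

$$\big|\|G\|_n^2-\|G\|_2^2\big|\le\tfrac12\|G\|_2^2+\eta\|F\|_{\mathcal M}^2.$$

This proves (b). The case $G=F$ shows that $\|F\|_n\le Cp^{1/4}$ for moderate $F$.

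(c) For $1\le|\nu|\le2$ we have $\|\partial^\nu F\|_2^2\le\sum_k|k|^2F_k^2$, so $\|\partial^\nu F\|_n\le C$ by (a) and (b). Now use the product rule, the bounds on $w$, and $\|F\|_n\le Cp^{1/4}$.

(d) Let $\widetilde F$ be the part of $F$ of degree at most $J=\lceil\log^2p\rceil$, and take $f=w\widetilde F$. The norm bound follows from $(\theta/\vartheta)^J\to1$. The representer of $F\mapsto(F-\widetilde F)(\mathbf x)$ has expected squared norm at most $2^{-J}\sum_k(2\theta)^{|k|}\le C2^{-J}$. Since $n2^{-J}\to0$, we get $\|F-\widetilde F\|_n=o(1)$. Part (c) completes the proof. ∎

### S3. Proof of Theorem 1

Let $r_i=y_i-\widehat f(\mathbf x_i)$. Then $\widehat f=(n\lambda)^{-1}\sum_ir_iK(\mathbf x_i,\cdot)$, and $\|\mathbf r\|_n\le\|\mathbf y\|_n\le C$ w.h.p. The off-diagonal kernel entries are $\kappa+o(1)$, so

$$\|\widehat f-\kappa\lambda^{-1}\langle\mathbf r,1\rangle_n\|_n=o(1).$$

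It follows that $\langle\mathbf r,1\rangle_n\to\bar r:=\lambda Ey/(\lambda+\kappa)$ and $\|\mathbf r-(\mathbf y-\kappa\bar r/\lambda)\|_n=o(1)$.

Since $n/\log p\to\infty$, we have, uniformly in $l$,

$$\|x^l\|_n\to1,\qquad\langle x^l,1\rangle_n\to0,\qquad\langle\mathbf y,x^l\rangle_n\to E[yx^l]=E[f^*x^l].$$

Here the law of large numbers handles the finitely many coordinates in the model. Gaussian and chi-squared tail bounds, conditionally on $\mathbf y$, handle the others. Lemma 1 now gives, uniformly in $l$,

$$(\lambda c_\sigma p/\kappa)^2\,T_l=\bar r^2+(E[f^*x^l])^2+o(1).$$

The middle term vanishes exactly when $l\notin\mathcal A^*$, so a deterministic threshold separates the two groups. ∎

### S4. Proof of Theorem 2

Write $\widehat f=w\widehat F$. The competitor $wf^*$ satisfies $\|wf^*\|_K^2\le Cp^d$ and $\|wf^*-f^*\|_n=o(1)$. Hence

$$\frac1n\sum_i\rho(y_i-\widehat f(\mathbf x_i))+\lambda\|\widehat F\|_{\mathcal M}^2\le\frac1n\sum_i\rho(\varepsilon_i)+o(1).\tag{7}$$

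Thus, w.h.p., $\widehat F$ and $\Delta=\widehat F-f^*$ are moderate, and $\|\Delta\|_{\mathcal M}^2\le C/\lambda=o(n)$. By Lemma 2(c), $\|\widehat f-f^*-\Delta\|_n=o(1)$. Since $E[\psi(\varepsilon)\mid\mathbf x]=0$, (6) gives

$$|\langle\psi(\varepsilon),\Delta\rangle_n|\le\|\Delta\|_{\mathcal M}\,O_P(n^{-1/2})=o(1).\tag{8}$$

Let $B(e,h)=\rho(e-h)-\rho(e)+\psi(e)h$. It is convex in $h$, with minimum zero at $h=0$. Let $\bar B(e,h)$ be its value after $h$ is clipped to $[-1,1]$. Then $0\le\bar B\le B$, and $\bar B$ is $C(1+|e|)$-Lipschitz in $h$. By (7) and (8),

$$\frac1n\sum_i\bar B(\varepsilon_i,\Delta(\mathbf x_i))=o(1).$$

By symmetrization and contraction, this average differs from its population value by $O_P((n\lambda)^{-1/2})$, uniformly over $\|\Delta\|_{\mathcal M}^2\le C/\lambda$. Moreover,

$$E[\bar B(\varepsilon,h)\mid\mathbf x]\ge\int\bar B(e,h)q_-(e)\,de.$$

The right side is positive for $h\ne0$, because $\rho$ is not affine, and it is monotone on each side of zero. Therefore $E_{\mathbf x}\min(|\Delta(\mathbf x)|,1)=o(1)$.

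Lemma 2(a) yields $\|\Delta\|_2=o(1)$, and then $\sum_k|k|^2\Delta_k^2=o(1)$. Parts (b) and (c) give

$$\max_{1\le|\nu|\le2}\|\partial^\nu\widehat f-\partial^\nu f^*\|_n=o(1).$$

Only finitely many derivatives of $f^*$ are nonzero, so the law of large numbers finishes the proof. ∎

To verify the Remark in Section 4.2, minimize the empirical loss over polynomials of degree at most $d$ with $\sum_k|F_k|\le R$. Here $R$ is fixed and large enough for the class to contain $f^*$. The finite-class maximal inequality and $E\max_{|k|\le d}H_k^2\le C(\log p)^d$ bound both stochastic errors above by $O_P(\{(\log p)^{d+1}/n\}^{1/2})$. The same argument gives $L^2$-consistency, so thresholding the Hermite coefficients recovers the structure.

### S5. Proof of Theorem 3

We take $c_0\le1$, so that we may set $D=d$. All constants depend only on $\rho,d,\delta,c_\sigma$. In particular, **they do not depend on $s$**, although the $o(1)$ terms may. Write $\mathbf x^-=(x^3,\dots,x^p)$, which is independent of $(z,u,y^\circ)$.

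*Step 1: two value functions.* Put $\tau=\min(n,1/\lambda)$ and $\Lambda=1/(\lambda\tau)\ge1$. For $\mathbf v\in\mathbb R^n$, with the realized bandwidth held fixed, define

$$V_\lambda(\mathbf v)=\min_{f\in\mathcal H_K}\Big\{\frac\Lambda n\sum_i\rho(v_i-f(\mathbf x_i))+\frac{\|f\|_K^2}\tau\Big\}.$$

The minimizer at $\mathbf v=\mathbf y$ is $\widehat f$. Define $U_\lambda(\mathbf v)$ in the same way, but minimize over $F\in\mathcal M$ with $F=F^0$ and use the norm of $\mathcal M$. The function $U_\lambda$ depends only on the points $\mathbf x_i^-$. Both functions are convex, nonnegative and zero at the origin.

We claim that w.h.p., for all $\lambda$ and $\mathbf v$,

$$U_\lambda(\mathbf v),\ V_\lambda(\mathbf v)\le C(1+\|\mathbf v\|_n^2).\tag{9}$$

If $\Lambda=1$, use the zero function. Otherwise $\tau=n$, and the minimum-norm interpolant gives (9), provided that both Gram matrices are at least $cI$.

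By (5), each Gram matrix has entries $d_id_j\exp(\alpha G_{ij})$ with $d_i\asymp1$ and $\alpha\asymp1$. Here $G_{ij}$ is $\mathbf x_i^T\mathbf x_j/p$ or $(\mathbf x_i^-)^T\mathbf x_j^-/p$. Every term of the exponential series is positive semidefinite. By (4), which also holds w.h.p. for the $\mathbf x_i^-$, the matrix $(G_{ij}^{3d+1})$ has diagonal $1+o(1)$ and absolute off-diagonal row sums $O(p^{-1/3})$. This proves (9). For $U_\lambda$, the required event involves only the $\mathbf x_i^-$.

By (9) and convexity, every subgradient at $\mathbf v$, taken with respect to $\langle\cdot,\cdot\rangle_n$, has norm at most $C(1+\|\mathbf v\|_n)$. So both functions are uniformly Lipschitz on bounded sets.

For bounded $\|\mathbf v\|_n$, the minimizer $F$ defining $U_\lambda(\mathbf v)$ is moderate, by (9) and $\rho(t)\ge a_0(|t|-R_0)_+$. The same holds for $\widehat F=\widehat f/w$. With $f$ from Lemma 2(d), we have $V_\lambda(\mathbf v+f-F)\le(1+o(1))U_\lambda(\mathbf v)$. Therefore, on bounded sets,

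$$V_\lambda(\mathbf v)\le U_\lambda(\mathbf v)+o(1).\tag{10}$$

Finally, $U_\lambda$ is pointwise nonincreasing in $\lambda$ on $(0,1/n]$ and nondecreasing on $[1/n,\infty)$. Define $U_0$ and $U_\infty$ as the monotone limits. They are also convex, vanish at the origin and satisfy (9).

*Step 2: fitting $u$ lowers the value.* Condition on the $\mathbf x_i^-$, within the event above. We show that there are $b,c_1>0$ such that

$$E\,U_\lambda(\mathbf y^\circ-b\mathbf u)\le E\,U_\lambda(\mathbf y^\circ)-3c_1\qquad\text{for all }\lambda\in[0,\infty].\tag{11}$$

The variable $Y=y^\circ-bu=\zeta+\delta^2\tanh u-bu$ is symmetric. It has a positive density and a finite fourth moment. For $b\le1$, Gaussian integration by parts and (3) give

$$E[u1_{\{Y>t\}}]=E\big[(\delta^2\operatorname{sech}^2u-b)\,q(t-\delta^2\tanh u+bu)\big]\ge(c\delta^2-Cb)\,q(t).$$

Fix $b>0$ so small that $c\delta^2-Cb>0$.

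Let $\phi$ be nondecreasing with $E\phi(Y)^2<\infty$. For any centered square-integrable $W$, Fubini's theorem gives $E[\phi(Y)W]=\int E[W1_{\{Y>t\}}]\,d\phi(t)$. For $W=Y1_{\{|Y|\le R\}}$, the integrand is bounded and vanishes outside $[-R,R]$. Comparison with $W=u$ yields

$$E[\phi(Y)Y1_{\{|Y|\le R\}}]\le C_R\,E[\phi(Y)u].\tag{12}$$

Next we bound the value from below. For $0<\alpha\le a_0$, the variables $\alpha_i=\alpha\operatorname{sign}(Y_i)1_{\{|Y_i|>R_0\}}$ are independent and centered, and $\rho(t)\ge\alpha_it-R_0|\alpha_i|$ for all $t$. Let $M^0$ be the Gram matrix for $U_\lambda$, whose diagonal is bounded. Minimizing the resulting quadratic over $F$ gives

$$U_\lambda(\mathbf Y)\ge U_{1/n}(\mathbf Y)\ge\frac\alpha n\sum_i(|Y_i|-R_0)_+-\frac1{4n}\sum_{i,j}\alpha_i\alpha_jM^0_{ij}.$$

The expectation of the right side is at least $c\alpha-C\alpha^2$. A small fixed $\alpha$ gives $E\,U_\lambda(\mathbf Y)\ge c$.

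The gradient $\mathbf a=n\nabla U_\lambda(\mathbf Y)$ exists almost surely, and $E\|\mathbf a\|_n^4\le C$. By convexity, $a_i$ is nondecreasing in $Y_i$ when the other coordinates are fixed, so (12) applies conditionally on them. Also $U_\lambda(\mathbf Y)\le\langle\mathbf a,\mathbf Y\rangle_n$, because $U_\lambda(0)=0$. Hence

$$c\le E\langle\mathbf a,\mathbf Y\rangle_n\le C_R\,E\langle\mathbf a,\mathbf u\rangle_n+C\big(E[Y^21_{\{|Y|>R\}}]\big)^{1/2}.$$

For a large fixed $R$, this bounds $E\langle\mathbf a,\mathbf u\rangle_n$ below by a positive constant. Now (11) follows from $U_\lambda(\mathbf y^\circ)\ge U_\lambda(\mathbf Y)+b\langle\mathbf a,\mathbf u\rangle_n$.

*Step 3: uniformity in $\lambda$.* We keep the same conditioning. Let $Y_i'$ be independent copies of the $Y_i$. The one-sided Efron–Stein inequality and convexity give

$$\operatorname{Var}U_\lambda(\mathbf Y)\le\frac1{n^2}\sum_iE[a_i^2(Y_i-Y_i')^2]\le\frac1nE\Big[\|\mathbf a\|_n^2\max_i(Y_i-Y_i')^2\Big]\le Cn^{-1/2}.$$

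The last step uses Cauchy–Schwarz and the fourth moments. The same bound holds for $U_\lambda(\mathbf y^\circ)$.

Changing $\lambda$ by a factor $r\ge1$ changes $U_\lambda$ by at most that factor. So $\lambda\mapsto E\,U_\lambda(\mathbf y^\circ)$ is continuous on $[0,\infty]$, with monotone convergence at the endpoints. It is also bounded, and monotone on each side of $1/n$.

Hence there is a set $\Gamma\subset[0,\infty]$ of at most $C$ points, depending only on the $\mathbf x_i^-$, with the following property. Each $\lambda$ has $\lambda_-,\lambda_+\in\Gamma$ such that

$$U_{\lambda_-}\le U_\lambda\le U_{\lambda_+}\ \text{ pointwise},\qquad E\,U_{\lambda_+}(\mathbf y^\circ)\le E\,U_{\lambda_-}(\mathbf y^\circ)+c_1.$$

Apply (11) and Chebyshev's inequality at the points of $\Gamma$. We obtain, w.h.p.,

$$U_\lambda(\mathbf y^\circ-b\mathbf u)\le U_{\lambda_-}(\mathbf y^\circ)-c_1\qquad\text{for all }\lambda>0.\tag{13}$$

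*Step 4: fitting $z$ gains little.* For $\lambda_-\in\Gamma$, let $\mathbf a^0=n\nabla U_{\lambda_-}(\mathbf y^\circ)$. This vector is measurable with respect to $\mathcal G=\sigma(y_i^\circ,u_i,\mathbf x_i^-:i\le n)$, and $\|\mathbf a^0\|_n\le C$ w.h.p. We claim that w.h.p.

$$|\langle\mathbf a^0,F^z\rangle_n|\le C\|F\|_{\mathcal M}\big(p^{-d/2}+p^{-1/8}n^{-1/2}\big)\qquad\text{for all }F\in\mathcal M.\tag{14}$$

Write the representer of $F\mapsto F^z(\mathbf x_i)$ as $\xi_i'+\xi_i''$, where the two parts correspond to $1\le k_1<d$ and to $k_1\ge d$. By (1), the $\xi_i'$ are independent and centered given $\mathcal G$. Thus

$$E\Big[\Big\|\frac1n\sum_ia_i^0\xi_i'\Big\|_{\mathcal M}^2\ \Big|\ \mathcal G\Big]\le\frac{\|\mathbf a^0\|_n^2}n\max_iE\big[\|\xi_i'\|_{\mathcal M}^2\mid\mathcal G\big].$$

By (6) with large $r$ and Jensen's inequality, the maximum is at most $p^{-1/2}$ w.h.p. The conditional Markov inequality then gives the second term of (14). For the first term, (6) and Chebyshev's inequality give, w.h.p.,

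$$\Big\|\frac1n\sum_ia_i^0\xi_i''\Big\|_{\mathcal M}\le\|\mathbf a^0\|_n\Big(\frac1n\sum_i\|\xi_i''\|_{\mathcal M}^2\Big)^{1/2}\le Cp^{-d/2}.$$

Since $\Gamma$ has bounded size, (14) holds at all its points simultaneously.

*Step 5: the estimator responds to $u$.* Work on the intersection of the events above, and fix any $\lambda>0$. The optimality condition for $\widehat f$ is

$$\widehat f=\frac\tau{2n}\sum_i\widehat a_iK(\mathbf x_i,\cdot),\qquad\widehat a_i\in\Lambda\,\partial\rho(y_i-\widehat f(\mathbf x_i)).$$

The tangent inequalities for the loss and the penalty show that $\widehat{\mathbf a}$ is a subgradient of $V_\lambda$ at $\mathbf y$. In particular, $\|\widehat{\mathbf a}\|_n\le C$. Also $\|\mathbf y-\mathbf y^\circ\|_n\le2s^{-1/2}$ w.h.p. From (10) and (13),

$$V_\lambda(\mathbf y)-b\langle\widehat{\mathbf a},\mathbf u\rangle_n\le V_\lambda(\mathbf y-b\mathbf u)\le U_{\lambda_-}(\mathbf y^\circ)-c_1+Cs^{-1/2}+o(1).$$

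For a bound in the other direction, use $\widehat F^0$ as a competitor in $U_\lambda$. Since $\|\widehat F^0\|_{\mathcal M}\le\|\widehat f\|_K$,

$$\begin{aligned}V_\lambda(\mathbf y)&\ge U_\lambda(\mathbf y-\widehat f+\widehat F^0)\\&\ge U_{\lambda_-}(\mathbf y^\circ)+\big\langle\mathbf a^0,\ \mathbf y-\mathbf y^\circ-\widehat F^z-\widehat F^u-(w-1)\widehat F\big\rangle_n\\&\ge U_{\lambda_-}(\mathbf y^\circ)-C\big(s^{-1/2}+\sqrt{n/p^d}+\|\widehat F^u\|_n\big)-o(1).\end{aligned}$$

The last line uses (14), the bound $\|\widehat F\|_{\mathcal M}^2\le Cn$, and Lemma 2(c). Combining the two bounds gives

$$b\langle\widehat{\mathbf a},\mathbf u\rangle_n+C\|\widehat F^u\|_n\ge c_1-C(s^{-1/2}+\sqrt{c_0})-o(1).$$

For small $c_0$ and large $s$, the right side exceeds $c_1/2$. So there is a constant $c_2>0$ such that every $\lambda$ falls into one of the following two cases.

*Case 1: $\langle\widehat{\mathbf a},\mathbf u\rangle_n\ge c_2$.* By Lemma 1, for $l\le s+2$,

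$$\Big(\frac{2\sigma^2}{\tau\kappa}\Big)^2T_l=\langle\widehat{\mathbf a},x^l\rangle_n^2+\langle\widehat{\mathbf a},1\rangle_n^2+o(1).$$

Thus $T_l\ge T_2$ forces $\langle\widehat{\mathbf a},x^l\rangle_n^2\ge c_2^2/2$. The empirical Gram matrix of $x^1,\dots,x^{s+2}$ tends to the identity, so

$$\sum_{l\le s+2}\langle\widehat{\mathbf a},x^l\rangle_n^2\le2\|\widehat{\mathbf a}\|_n^2\le C.$$

Hence at most $2C/c_2^2$ active variables satisfy $T_l\ge T_2$.

*Case 2: $\|\widehat F^u\|_n\ge c_2$.* We have $\|\partial_2\widehat F\|_2^2=\sum_kk_2\widehat F_k^2\ge\|\widehat F^u\|_2^2$. Applying Lemma 2(b) twice, and then Lemma 2(c), gives $T_2\ge c_2^2/3-o(1)$. On the other hand, Lemma 2 gives

$$\sum_{l\le s+2}T_l\le\frac32\sum_k|k|\widehat F_k^2+o(1)\le C.$$

Hence at most $4C/c_2^2$ active variables satisfy $T_l\ge T_2$.

Neither count depends on $s$ or $\lambda$. Taking $s_0$ larger than both, and large enough for the choice of $s$ in Step 5, proves the theorem. ∎

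### S6. Proof of Theorem 4

Fix $N\ge2$, and let $\mathcal E$ be the event that $T(\mathbf e_2)>T(\mathbf e_l)$ for $3\le l\le N+1$. It is invariant under rotations of the covariates that fix $\mathbf e_2,\dots,\mathbf e_{N+1}$. Therefore $P(\mathcal E)=\bar P(\mathcal E)$, where under $\bar P$ the role of $z$ is played by $\mathbf v^T\mathbf x$. The unit vector $\mathbf v$ is common to all observations and uniform in the orthogonal complement of these $N$ vectors.

Let $Q$ be the law of the sample when $y$ has density $q$ and is independent of $\mathbf x$. Under $Q$ the $N$ scores are exchangeable, so $Q(\mathcal E)\le1/N$.

By Proposition 1(a) and (3), the likelihood ratio $\pi_{\tanh u}(y\mid z)/q(y)$ is at most $C(1+z^2)^6$. By Proposition 1(c), its Hermite expansion in $z$ is $1+\sum_{j\ge2}\beta_j(y,u)H_j(z)$, with $\sum_jE_Q\beta_j^2\le C$. For an independent copy $\mathbf v'$ of $\mathbf v$, it follows that

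$$E_Q\Big(\frac{d\bar P}{dQ}\Big)^2=E\Big(1+\sum_{j\ge2}E_Q[\beta_j^2]\,(\mathbf v^T\mathbf v')^j\Big)^n\le E\,e^{Cn(\mathbf v^T\mathbf v')^2}\le\Big(1-\frac{2Cn}{p-N}\Big)^{-1/2}.$$

The last inequality holds because the even moments of $\mathbf v^T\mathbf v'$ are at most those of a centered normal variable with variance $1/(p-N)$. The bound tends to one when $n=o(p)$, so the total variation distance between $\bar P$ and $Q$ tends to zero. Hence $\limsup P(\mathcal E)\le1/N$, and $N$ is arbitrary. ∎
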